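# Finite Termination and Exponential Worst-Case Running Time of the Boykov-Kolmogorov Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boykov-Kolmogorov algorithm is the most popular augmenting path method for minimum cut problems in computer vision. It keeps two search trees from one augmentation to the next and repairs them instead of rebuilding them. The known bounds on its running time are proportional to the maximum flow value, so they do not say whether it is polynomial, or whether it terminates on irrational data. We settle both questions. Our main result is a family of bounded-degree networks, with $n$ nodes and $O(n)$-bit integer capacities, on which the algorithm performs $2^{\Omega(n)}$ augmentations. We assume only that the first search is breadth-first, as Boykov and Kolmogorov recommend. Every later augmentation and repair is forced, so no ordering of the edges and no rule for choosing new parents, deterministic or randomized, avoids the bound. We also show that the algorithm as published terminates after fewer than $2^m$ augmentations on any network with $m$ edges and real capacities. Its worst-case number of augmentations is therefore $2^{\Theta(m)}$.

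## 1 Introduction

The Ford-Fulkerson (FF) algorithm [6] computes a maximum flow by repeatedly saturating an augmenting path from a source $s$ to a sink $t$. Its behavior depends on how these paths are found. With arbitrary paths and irrational capacities it may run forever [6, 12, 1]. With breadth-first search it is strongly polynomial [4, 5]. Tucker [10] proved termination for consistent labeling procedures. Dean, Goemans and Immorlica [3] showed that depth-first search in a fixed order terminates on real data but can take exponential time, and that the same holds for the Gale-Shapley algorithm for stable allocation. Their motivation was that these methods are used in practice even though others have better guarantees.

A prominent algorithm in this position is that of Boykov and Kolmogorov (BK) [2]. It grows one search tree from $s$ and another from $t$ until they touch, and augments along the resulting path. A node whose tree arc has been saturated then looks for a new parent among its neighbors, and the rest of the trees is kept. This works very well on many graphs from image analysis, where BK remains the most popular augmenting path algorithm [8].

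Much less is known about its worst case. For integer capacities and maximum flow value $F$, Boykov and Kolmogorov gave a running time bound of $O(mn^2F)$. Mikkelstrup et al. [9] recently improved this to $O(mnF)$. Goldberg et al. [7] obtained a polynomial bound for a different algorithm, incremental breadth-first search, which borrows ideas from BK but always augments along shortest paths. For BK itself, we know of no earlier superpolynomial lower bound under any tie-breaking rule, and of no proof of termination for real capacities.

Our main result is that the BK algorithm is not polynomial. For every $K\ge1$ we construct a network with $30K+33$ nodes, maximum degree 8 and integer capacities at most $8\cdot4^K$, on which it performs at least $2^K$ augmentations. Other networks of the same family rule out a bound of $\mathrm{poly}(n)\,F^{1-\varepsilon}$ for every fixed $\varepsilon>0$. Thus the exponent of $F$ in [2, 9] cannot be lowered.

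The description of BK leaves many choices to the programmer, and a lower bound for one set of choices might be repaired by another. We assume only that the first search handles nodes in first-in-first-out order, the order preferred in [2]. After that search there is always exactly one available augmenting path through the trees, and a node that needs a new parent always has exactly one candidate. The general plan of sending flow back and forth through nested subnetworks comes from Zadeh [11] and from the depth-first example in [3]. The new difficulty is that the search trees persist. To reverse the flow through a subnetwork, we must turn its parent pointers around one at a time without ever offering the algorithm a choice. Our capacities are asymmetric, and we make no claim about planar graphs or the standard 4- and 8-connected grids.

We also prove that the algorithm as published stops after fewer than $2^m$ augmentations, for all real capacities and however its choices are made. The proof extends an observation of [3] about edges at the source.

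Section 2 describes the algorithm and proves termination. Section 3 constructs the networks and proves the lower bound.

## 2 The BK Algorithm with Irrational Capacities

A network has $n$ nodes and $m$ edges. Each edge $\{u,v\}$ consists of two arcs, $(u,v)$ and $(v,u)$, with nonnegative capacities. We call the sum of these capacities the *width* of the edge. The two residual capacities of an edge always add up to its width. An arc is *residual* if its residual capacity is positive, and *saturated* otherwise.

The algorithm maintains disjoint trees $S$ and $T$ rooted at $s$ and $t$. In $S$ the arcs from parents to children are residual, and in $T$ the arcs from children to parents are residual. Nodes in neither tree are *free*. Initially the trees consist of their roots, and both roots are *active*. The following three stages are then repeated.

1. **Growth.** Select an active node and scan its edges. A node of $S$ acquires, as active children, the free nodes to which it has residual arcs. A node of $T$ does the same with arcs reversed. If the scan meets a residual arc from $S$ to $T$, called a *bridge*, the stage ends and the node stays active. Otherwise the node becomes inactive and another is selected. The algorithm stops if no active node remains.

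2. **Augmentation.** Send as much flow as possible along the path formed by the bridge and the two tree paths. Every node whose tree arc to or from its parent is saturated loses that parent and becomes an *orphan*.

3. **Adoption.** Process orphans until none remain. A *valid parent* for an orphan $v$ of $S$ is a node $w$ such that $(w,v)$ is residual and the parent pointers from $w$ lead to $s$. If valid parents exist, $v$ takes one of them. Otherwise $v$ becomes free, its children become orphans, and the nodes of $S$ with residual arcs to $v$ become active. Orphans of $T$ are treated symmetrically.

Each stage is finite, and the algorithm stops only at a maximum flow [2].

**Definition 1.** *An* interval *is a finite sequence of consecutive augmentations. A pair of node sets $(X,Y)$ is* frozen *in an interval if (i) at its first augmentation, $X$ is a subtree of $S$ containing $s$ and $Y$ is a subtree of $T$ containing $t$, and (ii) no node of $X\cup Y$ becomes an orphan between the start of its first augmentation and the start of its last.*

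**Observation 1.** *If $(X,Y)$ is frozen in an interval, then no augmenting path of the interval enters $X$ or leaves $Y$. Hence, once an arc leaving $X$ or entering $Y$ is saturated, its edge is not used again in the interval.*

Indeed, $X$ and $Y$ contain the ancestors of their members, so each path meets $X$ in a prefix and $Y$ in a suffix.

**Theorem 1.** *On a network with $m$ edges and real capacities, every execution of the algorithm above terminates after fewer than $2^m$ augmentations.*

*Proof.* Suppose $(X,Y)$ is frozen in an interval, and the paths of the interval use at most $\mu$ edges that lie neither inside $X$ nor inside $Y$. We show by induction on $\mu$ that the interval has length at most $2^\mu-1$. The theorem follows by taking $X=\{s\}$ and $Y=\{t\}$.

If $\mu=0$ the interval is empty, since every path leaves $X$. Otherwise consider the first path. Let $(u,v)$ be its arc leaving $X$, and $(u',v')$ its arc entering $Y$.

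Suppose $v\in S$, so that $v$ is a child of $u$. Split the interval just after the first augmentation that saturates $(u,v)$, or at its end if there is none. Since $u$ does not become free, $(X\cup\{v\},Y)$ is frozen in the first part, and the edge $\{u,v\}$ is no longer counted there. By Observation 1, the second part does not use this edge. Each part therefore has length at most $2^{\mu-1}-1$. The case $u'\in T$ is symmetric.

In the remaining case, both $(u,v)$ and $(u',v')$ are the bridge, and all nodes of the path lie in $X\cup Y$. If the first augmentation saturates a tree arc, the interval has length 1. Otherwise it saturates the bridge, whose edge is not used again, and the length is at most $1+(2^{\mu-1}-1)\le 2^\mu-1$. $\square$

## 3 The BK Algorithm with Integral Capacities

We now construct networks on which the algorithm is slow. Their nodes are arranged in levels, and one round of activity on a level drives $g$ rounds on the next.

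When a node leaves its parent $v$, the edge between them has just been saturated away from $v$, so its whole width is available toward $v$. We arrange for this edge to be the only option for $v$ when $v$ next becomes an orphan.

### 3.1 The Network

Fix integers $g\ge2$ and $K\ge1$, and let $M=g(g+2)$. We will use the inequality
$$g+1<M-2g. \tag{1}$$
The levels are numbered $0,\dots,K$. Put $h_k=g$ for $k<K$ and $h_K=0$. Starting from $W_{K+1}=0$, define
$$R_k=h_kW_{k+1}+4,\qquad W_k=2R_k-2,\qquad a_k=R_k-h_k-2. \tag{2}$$
Then $a_k\ge2$, $W_K=6$, and $W_k=2gW_{k+1}+6$ for $k<K$. Consequently
$$(2g)^K\le W_0<8(2g)^K. \tag{3}$$
When the level $k$ is understood we write $h,R,W,a$, and we write $W'$ for $W_{k+1}$.

**Levels.** Level $k$ has nodes $x_i^r$ for $0\le i<M$ and $0\le r\le h$. We allow any integer subscript, with $x_i^r$ and $x_{i+M}^r$ naming the same node. The nodes $x_i^0$ are called *heads*. We write $y_i$ for the head with subscript $i$ on level $k+1$.

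The *right* neighbor of $x_i^r$ is $x_i^{r+1}$ if $r<h$, and $x_{i-g}^0$ if $r=h$. Each node is the *left* neighbor of its right neighbor, and the two are joined by an edge of width $R$. These edges form $g$ cycles, each of length $(g+2)(h+1)\ge4$.

For $r\ge1$, the *down* neighbor of $x_i^r$ is $y_{gi+r-1}$, and the two are joined by an edge of width $W'+1$. For an integer $i\ge0$, we call $x_i^r$ the *up* neighbor of $y_{gi+r-1}$. This last notion depends on the integer subscript and not only on the node: each head outside level 0 has $g$ neighbors on the previous level, which serve as its up neighbor in turn.

**Spine and tail.** Let $H=g(K+2)+3$. The *spine* is a directed path $s=s_0,s_1,\dots,s_H$. The *tail* is a directed path of $2H+3$ arcs from the node $x_0^0$ of level 0, through new nodes, to $t$. The arc into $t$ has capacity $W_0$. All other spine and tail arcs have capacity $W_0+1$, and all their reverse arcs have capacity 0.

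**Capacities on the levels.** Table 1 assigns each level node a first and a second parent. Brackets denote 1 if the condition holds and 0 otherwise.

| Node on level $k$ | First parent | Capacity of the arc from the first parent | Second parent |
|---|---|---|---|
| $x_i^0$, $0\le i<g$ | left | $R-1$ | right |
| $x_i^r$, $0\le i<g$, $r\ge1$ | down | $W'$ | right |
| $x_i^0$, $g\le i<M$ | $s_{gk}$ | $a+[i\ge2g]+[k\ge1\text{ and }i\ge g^2]$ | left |
| $x_i^r$, $g\le i<M$, $r\ge1$ | left | $a+r+[i\ge2g]$ | down |

*Table 1: Initial data. As an exception, for $0\le i<g$ the second parent of $x_i^h$ is the spine node $s_{g(k+2)+3}$.*

Parents on the spine are attached by new edges. Such an edge has the listed capacity as its width for a first parent, and has width $R$ for a second parent. The arc from a second parent always receives the whole width of its edge. Every reverse arc receives what remains of the width.

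Each edge between level nodes occurs exactly once in the table, so all capacities are now defined. They are integers between 0 and $W_0+1$. We call this network $N(g,K)$.

We say that a growth stage is *breadth-first* if it takes the active nodes of both trees from one first-in-first-out queue.

**Lemma 1.** *If the first growth stage on $N(g,K)$ is breadth-first, then at its end the spine and all level nodes belong to $S$, and every level node has its first parent. No node is free, and the only bridge lies on the tail.*

*Proof.* The spine and the first parents form a tree rooted at $s$. The depths on level $k$ are:

- $gk+r+1$ for $x_i^r$ with $g\le i<M$;
- $gk+h+2$ for $x_i^0$ with $0\le i<g$;
- $g(k+1)+2$ for $x_i^r$ with $1\le i<g$ and $r\ge1$;
- $g(k+1)+h_{k+1}+3$ for $x_0^r$ with $r\ge1$.

We check that no node is deeper than its second parent. For $i\ge g$, the head has the least depth on level $k$, and the other nodes have depth at most $g(k+1)+1$, the least depth on level $k+1$. For $i<g$, the depths of $x_i^0,\dots,x_i^h$ are nondecreasing and at most $g(k+2)+3$.

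Outside the tail, every other non-tree arc of positive capacity leads from a child to its parent. So no such arc leads to a deeper node, and our tree is the unique breadth-first tree.

All these depths are at most $H$. A bridge found while scanning a node of depth at most $H$, in either tree, would give an $s$-$t$ path with at most $2H+2$ arcs. The tail alone is longer than this. Hence all spine and level nodes join $S$ and are scanned before the trees meet on the tail. $\square$

### 3.2 A Schedule of Augmentations

We next describe the intended execution without reference to capacities. It is a sequence of *ticks*, each standing for one unit of flow, and *moves*, each changing the parent of one node. A node that "moves left" takes its left neighbor as its parent, and similarly for the other directions. Initially all nodes have their first parents.

For $j\ge0$, *round $j$ of level $k$* consists of the steps $\mathrm A,\mathrm B_0,\dots,\mathrm B_h,\mathrm C_1,\dots,\mathrm C_h,\mathrm D,\mathrm E$, in this order.

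- **A.** Perform $a$ ticks, and then move $x_{j+g}^0$ left. If $k\ge1$ and $j+g-M\ge0$, also move the up neighbor of $x_{j+g-M}^0$ left, just before the last of these ticks.
- **B$_r$.** Perform one tick. Then move $x_{j+g}^{r+1}$ down if $r<h$, and move $x_j^0$ right if $r=h$.
- **C$_r$.** Perform round $gj+r-1$ of level $k+1$. Then move $x_j^r$ right.
- **D.** Perform one tick. Then, if $j\ge g$, move $x_{j-g}^0$ up.
- **E.** Perform two ticks.

The exception of Table 1 applies here too: for $j<g$, moving $x_j^h$ right means giving it its second parent on the spine.

By induction from level $K$, a round contains $(a+h+1)+(hW'+3)=2R-2=W$ ticks, including those of the rounds it calls. Every round begins and ends with a tick, and any two moves are separated by a tick.

We will show that the BK algorithm carries out round 0 of level 0. For counting purposes, it is convenient to continue the schedule forever with rounds $1,2,\dots$ of level 0. In this continuation, a head of level 0 that moves up takes $s$ as its parent. No such move occurs in round 0. On every level, the rounds $0,1,2,\dots$ then occur in order.

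### 3.3 Running Time of the BK Algorithm

#### 3.3.1 Lives and Stays

We group the moves of a node in threes, called *lives*, and use the integer subscript to name the life. Thus $x_i^r$ and $x_{i+M}^r$ are consecutive lives of one node.

| Life $i\ge0$ | Move 1 (only if $i\ge g$) | Move 2 | Move 3 |
|---|---|---|---|
| $x_i^0$ | left, ending A of round $i-g$ | right, ending B$_h$ of round $i$ | up, ending D of round $i+g$ |
| $x_i^r$, $r\ge1$ | down, ending B$_{r-1}$ of round $i-g$ | right, ending C$_r$ of round $i$ | left, inside C$_r$ of round $i+g+1$ |

*Table 2: All moves of the schedule. Rounds refer to the node's own level.*

Only the last entry needs a calculation. The node $x_i^r$ is the up neighbor of $y_{gi+r-1}$, so it moves left in round
$$(gi+r-1)+M-g=g(i+g+1)+r-1$$
of level $k+1$. By (1), each life is finished before the next begins. The first move of every node is to its second parent in Table 1.

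**Definition 2.** *A* stay *of a node is the period between two of its consecutive moves, or the* initial *period before its first move. A stay is named by the direction of the parent and belongs to the life whose move began it. For $0\le i<g$, the initial stay of $x_i^r$ belongs to life $i$. For $g\le i<M$ it belongs to life $i-M$, and for a head it counts as an up stay.*

We say that a node *leaves* $v$ when it makes a move and its old parent is $v$.

**Lemma 2.** *Let $v$ be a level node. No node leaves $v$ before the first move of $v$. Between two consecutive moves of $v$, exactly one node leaves $v$, and $v$ takes that node as its parent in the later move. The only exception is that no node leaves a head of level 0 between its moves 2 and 3.*

*Proof.* Let $v=x_i^r$ with $i\ge0$. We read the following departures from Table 2.

*Between moves 1 and 2, when $i\ge g$.* The right neighbor of $v$ leaves it at the end of B$_r$ of round $i-g$.

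*Between moves 2 and 3.* If $r\ge1$, the left neighbor $x_i^{r-1}$ leaves $v$ by its move 3. This happens in round $i+g$ if $r=1$, and in C$_{r-1}$ of round $i+g+1$ otherwise. If $r=0$ and $k\ge1$, the up neighbor leaves $v$ by its move 2, immediately after round $i$ of level $k$.

*Between move 3 and move 1 of the next life.* If $r\ge1$, the down neighbor leaves $v$ one tick after move 3 of $v$. If $r=0$, the left neighbor $x_{i+g}^h$ leaves $v$ by its move 3, in round $i+2g$ or $i+2g+1$. By (1), this precedes round $i+M-g$.

In each case the departing node is the next parent of $v$. Every move in Table 2 whose old parent is not on the spine occurs in this list, so there are no other departures. $\square$

#### 3.3.2 Properties of the Schedule

The *walk* of a tick in round $j$ of level 0, or in a round nested inside it, starts at the head $x_j^0$ of level 0 and follows parent pointers until it reaches the spine. We now determine these walks. In Lemmas 3 and 4, the subscript of a node on a walk always shows the life to which its current stay belongs.

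**Lemma 3.** *Let $i\ge0$ and $1\le r\le g$, and suppose $y_{gi+r-1}$ is in its up stay. Then the parent pointers from it continue as follows.*

*(a) Before move 3 of $x_i^r$, they pass through $x_i^r,\dots,x_i^g$, all in right stays. They then reach the spine if $i<g$, and otherwise reach $x_{i-g}^0$ in its up stay.*

*(b) After that move, they pass through $x_i^r,\dots,x_i^1$, all in left stays, and reach $x_i^0$ in its up stay.*

*Case (b) holds only at the last tick of the stay.*

*Proof.* The stay begins inside C$_r$ of round $i+1$ of level $k$. It ends inside C$_r$ of round $i+g+1$, one tick after move 3 of $x_i^r$.

All nodes $x_i^q$ make move 2 in round $i$, and those with $q>r$ make move 3 after the stay ends. If $i\ge g$, the up stay of $x_{i-g}^0$ runs from round $i$ to round $i+M-2g$, which by (1) covers the whole period. This proves (a).

The nodes $x_i^q$ with $q<r$ make move 3 before $x_i^r$ does, and do not move again until round $i+M-g$. This proves (b). $\square$

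A head in an up stay has its parent on the spine if its life is negative or its level is 0. By repeated use of Lemma 3, the pointers from any head in an up stay therefore lead to the spine. We call this route the *climb* from that head.

**Lemma 4.** *Consider a tick in step A, B$_r$, D or E of round $j$ of level $k$. On each earlier level, if that level is in step C$_q$ of round $i$, the walk passes through $x_i^0,\dots,x_i^{q-1}$ in right stays and $x_i^q$ in its down stay. It thus arrives at $x_j^0$ on level $k$. With $p=j+g-M$, it continues as follows.*

| Step | Nodes and their stays | Then the climb from |
|---|---|---|
| A | $x_j^0,\ x_p^h,\dots,x_p^1$ (left) | $x_p^0$ |
| B$_0$ | $x_j^0,\ x_p^h,\dots,x_p^1,\ x_{j+g}^0,\ x_{p+g}^h,\dots,x_{p+g}^1$ (left) | $x_{p+g}^0$ |
| B$_r$, $r\ge1$ | $x_j^0,\ x_p^h,\dots,x_p^{r+1}$ (left), $x_{j+g}^r$ (down) | $y_{g(j-2)+r-1}$ |
| D | $x_j^0,\dots,x_j^h,\ x_{j-g}^0,\dots,x_{j-g}^h$ (right) | $x_{j-2g}^0$ |
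| E | $x_j^0,\dots,x_j^h$ (right) | $x_{j-g}^0$ |

*Empty ranges are omitted. In rows D and E, the walk goes to the spine instead as soon as a subscript would be negative. In particular, every walk reaches the spine and is a simple path.*

*Proof.* The directions of the nodes on earlier levels, and of those with subscripts $j$, $j+g$ and $p$, follow directly from Table 2. Note that $x_p^r$ and $x_{j+g}^r$ are the same node before and after its move in round $j$.

In row B$_0$, the nodes of life $p+g$ are either in their initial stays or have made move 3 by round $p+2g+1$. This is less than $j$ by (1). Their next moves are in round $j+g$.

In row B$_r$, the down neighbor of $x_{j+g}^r$ has subscript $g(j+g)+r-1$, which exceeds $g(j-2)+r-1$ by $M$. The up stay of the latter life is either initial or begins in round $g(j-1)+r-1<gj$ of level $k+1$. It ends in round $g(j+g-1)+r-1\ge gj$. At this tick, exactly the rounds before $gj$ have been performed on level $k+1$, so the stay is current.

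In rows D and E, the head $x_{j-g}^0$ makes move 3 at the end of step D, and the other nodes of life $j-g$ make it in round $j+1$. The up stay of $x_{j-2g}^0$ runs from round $j-g$ to round $j+M-3g>j$. Negative subscripts in these rows correspond to the exception in Table 1. $\square$

**Observation 2.** *The walk of the tick immediately before a move contains the moving node.*

For the extra move in step A, this tick belongs to step A because $a\ge2$, and the moving node is the parent of $x_p^0$. All other cases can be read from Lemma 4.

A tick *uses* a stay if it occurs during the stay and its walk contains the node. The next lemma shows that each arc is exhausted exactly when the schedule abandons it.

**Lemma 5.** *The number of ticks using an initial stay is the capacity listed in Table 1. The number using any other stay, apart from non-initial up stays on level 0, is the width of the edge to the parent.*

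*Proof.* We use induction from level $K$ to level 0. If $k<K$, then each up stay of a nonnegative life on level $k+1$ is used by $W'+1$ ticks. By Lemma 3 and Observation 2, $W'$ of them continue as in case (a), and one as in case (b). For $k=K$, all terms below that involve level $k+1$ are absent.

Lemmas 3 and 4 list every node of every walk. We collect the occurrences of each non-initial stay of life $i$.

*Left stay of $x_i^0$.* It is used in B$_0$ of round $i-g$, and in $\mathrm A,\mathrm B_0,\dots,\mathrm B_h$ of round $i$. The total is $1+a+(h+1)=R$.

*Down stay of $x_i^r$, $r\ge1$.* It is used in B$_r$ of round $i-g$, and throughout C$_r$ of round $i$. The total is $1+W'$.

*Right stay of $x_i^r$, $r\ge0$.* It is used by:

- the $(h-r)W'$ ticks of $\mathrm C_{r+1},\dots,\mathrm C_h$ and the 3 ticks of D and E, in round $i$;
- the tick of D in round $i+g$;
- the $rW'$ ticks that climb as in case (a) from $y_{gi},\dots,y_{gi+r-1}$.

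The total is $hW'+4=R$.

*Left stay of $x_i^r$, $r\ge1$.* It is used by:

- the $h-r+1$ ticks that climb as in case (b) from $y_{gi+r-1},\dots,y_{gi+h-1}$;
- the tick of B$_0$ in round $i+M-2g$;
- the $a+r$ ticks of $\mathrm A,\mathrm B_0,\dots,\mathrm B_{r-1}$ in round $i+M-g$.

The total is $a+h+2=R$.

*Up stay of $x_i^0$, $k\ge1$.* It is used by:

- the 2 ticks of E in round $i+g$ and the tick of D in round $i+2g$;
- the $hW'$ ticks that climb as in case (a) from $y_{g(i+g)},\dots,y_{g(i+g)+h-1}$;
- the $h$ ticks that climb as in case (b) from $y_{gi},\dots,y_{gi+h-1}$;
- the tick of B$_q$ in round $j$ of level $k-1$, where $i=g(j-2)+q-1$ and $1\le q\le g$;
- the tick of B$_0$ in round $i+M-2g$ and the $a$ ticks of A in round $i+M-g$.

The total is $hW'+h+a+5=2R-1=W+1$.

For initial stays the same lists apply, with nonexistent ticks removed. For $0\le i<g$ there is no round $i-g$, which leaves $R-1$ ticks for the head and $W'$ for the other nodes.

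For $g\le i<M$, the stay belongs to the negative life $i-M$. No climb from level $k+1$ and no step D or E reaches it. The tick of B$_0$ in round $i-2g$ exists exactly when $i\ge2g$. The tick from level $k-1$ exists exactly when $k\ge1$ and $i\ge g^2$. This gives the last two capacities in Table 1. $\square$

#### 3.3.3 Forced Executions

It remains to show that the algorithm cannot depart from the schedule.

**Theorem 2.** *Let $g\ge2$ and $K\ge1$. The network $N(g,K)$ has $O(g^3K)$ nodes, maximum degree at most $g^2+2g+2$, and integer capacities at most $8(2g)^K$. Its maximum flow value is $W_0$. Every execution of the BK algorithm whose first growth stage is breadth-first performs the same sequence of augmentations on it, and this sequence has length at least $g^K$.*

*Proof.* The bounds on size, degree and capacities follow from the construction and (3).

Call an arc into a level node *open* if it is residual and its edge is not a tree edge. The moves divide the $W_0$ ticks of round 0 of level 0 into nonempty blocks. We show by induction that the algorithm performs one augmentation per block, of value equal to the length of the block, and that the following statements hold when that augmentation starts.

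1. The parents of all level nodes are those of the schedule. The spine and tail have the same parents as in Lemma 1.
2. The residual capacity of the arc from the parent of a level node equals the number of ticks that have yet to use its current stay, counted in the infinite schedule.
3. A level node has exactly one open arc if it has not yet moved, or if some node has left it since its last move. Otherwise it has none. An open arc comes from the node's next parent and has the whole width of its edge as its residual capacity.

These statements hold initially by Table 1 and Lemmas 1 and 5.

Consider a block of $\delta$ ticks followed by a move of $v$ from parent $u$ to parent $w$. By statement 1 there is only one bridge. The augmenting path therefore consists of part of the spine, the common walk of these ticks in reverse, and the tail.

By statement 2 and Observation 2, the arc $(u,v)$ lies on this path and has residual capacity exactly $\delta$. Every other level node on the walk has a stay that is used by these $\delta$ ticks and also by a later tick, namely the one before its own next move. Its arc thus has residual capacity greater than $\delta$. The same holds for the spine and tail, since the total flow after this block is less than $W_0$. Hence the algorithm sends $\delta$ units, and $v$ is the only orphan.

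Every remaining tree edge at $v$ leads to a child, which is not a valid parent. By statement 3 and Lemma 2, $v$ has exactly one open arc, namely $(w,v)$. To see that $w$ is valid, consider the next tick of the schedule. Its walk still reaches $v$, since only the parent of $v$ has changed. It continues through $w$ and, by Lemma 4, reaches the spine without returning to $v$. So $w$ is the unique valid parent, and the algorithm must take it. No node becomes free, and statement 1 is preserved.

The arc $(w,v)$ has the whole width of its edge, so Lemma 5 gives statement 2 for the new stay. For the other nodes of the walk, both quantities in statement 2 have fallen by $\delta$.

Finally, $v$ now has no open arc. If $u$ is a level node, then $(v,u)$ has become open with the whole width of its edge. By Lemma 2, $u$ had no open arc before, and $v$ is its next parent. No other open arc changes, so statement 3 is preserved.

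In the last block, the arc into $t$ has residual capacity equal to the length of the block, and every other arc of the path has at least this much. This augmentation saturates the only arc into $t$ and completes a maximum flow of value $W_0$.

Round 0 of level 0 contains $g^K$ rounds of level $K$, and each of them contains a move. There are thus at least $g^K$ blocks. $\square$

**Corollary 1.** *Suppose the first growth stage is breadth-first. However the remaining choices are made:*

*(i) the worst-case number of augmentations on networks with $m$ edges is $2^{\Theta(m)}$, even for maximum degree 8 and $O(m)$-bit integer capacities;*

*(ii) for no fixed $\varepsilon>0$ is the number of augmentations on integer networks bounded by $\mathrm{poly}(n)\,F^{1-\varepsilon}$.*

*Proof.* The network $N(2,K)$ has $24K+8$ level nodes and $3H+4=6K+25$ other nodes, and its maximum degree is 8. Theorems 1 and 2 give (i).

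For (ii), fix $g$ so large that $\gamma=\log g/\log(2g)$ exceeds $1-\varepsilon$. By (3), the network $N(g,K)$ has $n=O(\log F)$ nodes and requires at least $g^K\ge(F/8)^\gamma$ augmentations. $\square$

Some implementations add a heuristic to the growth stage: a node being scanned may become the parent of a neighbor in its own tree that is recorded as farther from the root. Theorem 1 does not cover this modification, but Theorem 2 is unaffected by it. During the first growth stage the recorded distances are the true depths, and by the proof of Lemma 1 no residual non-tree arc leads to a deeper node. Afterwards only tail nodes are scanned, and their only neighbors in their own tree are their parents and children.
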